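# Learning on Manifolds Without Knowing the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Learning Without Training*, O'Dowd, building on joint work with Mhaskar, approximates a $\gamma$-smooth function on an unknown $q$-dimensional submanifold of $\mathbb S^Q$ by one kernel sum over $M$ samples. Up to logarithms the error is $M^{-\gamma/(q+2\gamma)}$, and the kernel depends on the manifold only through $q$. We determine the cost of removing this last dependence.

Suppose that the labels enter through $J$ sums with zonal kernels fixed in advance, and that the error in dimension $q$ is $M^{-a_q+o(1)}$, with the confidence of the original theorem. We prove that $a_1+\dots+a_Q\le\gamma J$, even when the sums are decoded by an arbitrary rule which is given the manifold. The constant is sharp. Consequently the best single kernel loses a factor $\log Q+O(1)$ in the exponent, and more than $Q/2$ kernels are needed to lose nothing. For one zonal kernel and pointwise errors we also find the exact asymptotic loss at lower confidence levels. For convergence in probability, there is no loss if and only if $\gamma\le1/2$.

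## 1. Introduction

Let $\mathcal D=\{(y_j,z_j)\}_{j=1}^M$ be independent samples from a distribution $\tau$, with the $y_j$ on an unknown $q$-dimensional submanifold $\mathbb X\subseteq\mathbb S^Q$, and let $f(y)=\mathbb E_\tau(z\,|\,y)$. The central construction of [1, Chapter 2] and [2] is
$$F_n(\mathcal D;x)=\frac1M\sum_{j=1}^M z_j\Phi_{n,q}(x\cdot y_j).\tag{1.1}$$
To remove the sampling density, one divides by the same sum with $z_j=1$. For smoothness $0<\gamma<2$, [1, Theorem 2.5.1] gives a uniform error $M^{-\rho_q+o(1)}$, where
$$\rho_q=\frac{\gamma}{q+2\gamma},$$
with a failure probability that decays faster than every power of $M$.

Two advantages are stressed in [1]: the exponent does not involve $Q$, and the only geometric input is $q$. The experiments in [1, Section 2.6.2] suggest that a moderately wrong $q$ does little harm. It is therefore natural to ask whether a better kernel could serve all dimensions at once. We show that removing $q$ from the kernel forces $Q$ into the exponent.

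**Theorem 1.1 (Informal statement).** *Suppose an estimator uses the labels only through $J$ sums of the form (1.1), with arbitrary kernels chosen in advance. If it has error $M^{-a_q+o(1)}$ in each dimension $q=1,\dots,Q$, with the confidence above, then*
$$a_1+a_2+\dots+a_Q\le\gamma J.$$
*Conversely, the exponents $a_q=\rho_q/(1+J^{-1}\log Q)$ can be attained simultaneously.*

Since $\sum_{q\le Q}\rho_q=\gamma\log Q+O(1)$, the two statements match as $Q\to\infty$. Some features of the results are as follows.

1. The kernels may change sign, depend on $M$, and have no regularity beyond measurability. For $J=1$ they need not be zonal.
2. The rule which turns the sums into an estimate may be nonlinear. It may use the manifold, the sampling density and all of the points $y_j$.
3. The lower bounds use only equators of $\mathbb S^Q$ with the uniform distribution.
4. For one zonal kernel and the uniform norm, which is the setting of [1], the bound holds as soon as the failure probability tends to zero.
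5. It is proposed in [1] to treat $q$ as a hyperparameter. Theorem 5.3 shows that any fixed list of zonal kernels which retains $\rho_q$ in every dimension has more than $Q/2$ members.

Earlier work is discussed in Section 2 and the idea of the proof in Section 3. Definitions are in Section 4, the main results in Section 5, and the proofs in Section 6.

## 2. Related Ideas

Direct approximation on an unknown manifold by one kernel sum was developed by Mhaskar [3], and the spherical version (1.1) by Mhaskar and O'Dowd [2]. Rates governed by the intrinsic dimension were obtained by Bickel and Li [4] for regression and by Ozakin and Gray [5] for densities. See Bae and Polonik [6] for a recent treatment of kernel smoothing on manifolds.

The closest results for an unknown dimension are upper bounds. Kpotufe and Garg [7] select a local bandwidth from the data, and Berenfeld and Hoffmann [8] insert an estimate of the dimension into the estimator. Such methods lose nothing in the exponent, but they examine the sample before fixing the kernel. Our results measure the value of this step. They are lower bounds for the one-shot methods advocated in [1], and not for all estimators.

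Lower bounds for adaptation to an unknown *smoothness* go back to Lepskii [9] and Brown and Low [10]; there the cost is logarithmic in $M$. The Hilbert kernel of Devroye, Györfi and Krzyżak [11] needs no bandwidth, but it does use the dimension. We know of no earlier lower bound on the simultaneous performance of fixed kernel sums in several dimensions.

Two standard ideas enter the proofs. Reducing the estimation of a linear functional to linear rules is familiar from Donoho [12]; we use the elementary version with a Gaussian prior. In Lemma 6.3 we combine Auerbach's maximal volume argument with the sample compression argument of Littlestone and Warmuth [13].

## 3. An Overview of the Proof

Consider first one positive kernel $k(r)$, where $r$ is the distance from $x$, and put $D_s=\int k(r)r^{s-1}dr$. The mass of the kernel on a $q$-dimensional manifold is about $D_q$. Testing with the function $r^\gamma$ shows that an error $\epsilon_q$ requires $D_{q+\gamma}\lesssim\epsilon_qD_q$. By log-convexity, $D_{q-1}\gtrsim\epsilon_q^{-1/\gamma}D_q$. Thus every dimension forces a definite drop in the same sequence of moments.

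The total drop is limited. One noisy sample must not outweigh all the others, so $\sup k\lesssim MD_Q$. On the relevant scales, $D_0$ is at most a logarithm times $\sup k$. Hence $\prod_q\epsilon_q^{-1/\gamma}\le M^{1+o(1)}$.

The proof follows this outline. Dyadic seminorms replace the moments, to allow for signs, and a Gaussian prior disposes of the decoder. For $J$ kernels, we plant $J$ sample points which control all of them, and follow a determinant in place of a single moment. The matching kernels are weighted sums of indicators of balls.

## 4. Relevant Definitions

Fix $0<\gamma<2$. Constants in $\lesssim$ and $\sim$ may depend on the fixed quantities, including $Q$ and $J$, but not on $M$. We write $X\lessapprox Y$ if $X\lesssim_\eta M^\eta Y$ for every $\eta>0$. A quantity is **negligible** if it is $O(M^{-A})$ for every $A$. When $A=\infty$, the symbol $o(M^{-A})$ means negligible. Throughout, $M$ is large.

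A **design** of dimension $q$ is a smooth, compact, connected, $q$-dimensional submanifold $\mathbb X\subseteq\mathbb S^Q$ without boundary, together with a positive probability density $f_0\in C^\gamma(\mathbb X)$. Here $C^\gamma$ is the Hölder class, and the Lipschitz class if $\gamma=1$. A distribution $\tau$ belongs to the design if $y$ has density $f_0$, $|z|\le2$, and $\|f\|_{C^\gamma}\le1$. The class $W_\gamma$ of [1] lies between $C^\gamma$ and $C^{\gamma'}$ for every $\gamma'<\gamma$, and using it would change none of the exponents below.

**Definition 4.1.** A **one-shot scheme with $J$ sums** is a sequence of Borel kernels $K_M:\mathbb S^Q\times\mathbb S^Q\to\mathbb R^J$. It is **zonal** if $K_M(x,y)$ depends only on $x\cdot y$. Its estimators are
$$F(x)=G\big(x,S(x),y_1,\dots,y_M\big),\qquad S(x)=\frac1M\sum_{j=1}^Mz_jK_M(x,y_j).$$
The **decoder** $G$ is any Borel function, and may depend on $M$ and on the design.

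For $J=1$, the **quotient decoder** gives $F(x)=\sum_jz_jK_M(x,y_j)\big/\sum_jK_M(x,y_j)$, taken to be $0$ if the denominator vanishes. It uses no knowledge of the design.

**Definition 4.2.** Let $a\ge0$ and $0\le A\le\infty$. A scheme **attains $a$ in dimension $q$ pointwise at level $A$** if decoders can be chosen so that, for every design of dimension $q$ and every $a'<a$,
$$\sup\ \operatorname{Prob}_\tau\big(|F(x)-f(x)|>M^{-a'}\big)=o(M^{-A}).$$
The supremum is over all rotated copies of the design, all $\tau$ belonging to the copy, and all $x$ on it. The exponent is attained **uniformly** if the same holds with $\sup_x|F(x)-f(x)|$ inside the probability.

In these terms, the theorem of [1] attains $\rho_q$ in one prescribed dimension, uniformly at level $\infty$, with one zonal sum.

## 5. Main Results

**Theorem 5.1.** *Suppose a one-shot scheme with $J$ sums attains $a_q$ in dimension $q$ for $q=1,\dots,Q$, in one of the following settings:*

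*(i) the scheme is zonal, and the exponents are attained pointwise at level $\infty$;*

*(ii) the scheme is zonal, $J=1$, and the exponents are attained uniformly at level $0$;*

*(iii) the kernel is arbitrary, $J=1$, and the exponents are attained pointwise at level $\infty$.*

*Then*
$$\sum_{q=1}^Qa_q\le\gamma J.\tag{5.1}$$

Put $\Lambda=\log\frac{Q+2\gamma}{1+2\gamma}$, so that $\Lambda\le\log Q$ and $\sum_{q\le Q}\rho_q\ge\gamma\Lambda$.

**Theorem 5.2.** *There is a zonal scheme with $J$ sums which attains $\rho_q/(1+\Lambda/J)$ in every dimension $q\le Q$, uniformly at level $\infty$. It uses the quotient decoder of one of its $J$ kernels.*

Letting $Q\to\infty$ shows that the constant $\gamma J$ in (5.1) cannot be lowered. The two theorems also determine the loss to within an additive constant.

**Corollary 5.1.** *Let $\ell(Q,J)$ be the infimum of those $\ell>0$ for which a zonal scheme with $J$ sums attains $\rho_q/\ell$ for all $q\le Q$, uniformly at level $\infty$. Then*
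$$\Lambda/J\le\ell(Q,J)\le1+\Lambda/J.$$

**Example 5.1.** Take $\gamma=1$ and $Q=100$, the ambient dimension of the relaxometry example in [1]. Then $\sum\rho_q\approx3.707$. Every single kernel keeps less than 27% of the exponent $\rho_q$ in some dimension. The kernel of Theorem 5.2 keeps more than 22% in all of them.

With one sum for each dimension there is no loss. This number of sums is optimal up to a factor of two.

**Theorem 5.3.** *In setting (i) or (ii), suppose that $\rho_q$ is attained for each $q$ in a set $\mathcal Q$.*

*(a) If $\max\mathcal Q<2(\min\mathcal Q+\gamma)$, then $J\ge|\mathcal Q|$. In particular, attaining $\rho_q$ for all $q\le Q$ requires $J>Q/2$.*

*(b) If $J=1$, then $\mathcal Q$ has at most one element.*

Finally, we ask how much can be recovered by settling for pointwise errors and a lower confidence. Call $(a_q)_{q\ge1}$ **$A$-admissible** if, for every $Q$, some zonal scheme with one sum attains $a_1,\dots,a_Q$ pointwise at level $A$.

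**Theorem 5.4.** *(a) Let $0<A<\infty$, and let $c_A\in(0,1)$ be the solution of*
$$c\Big(1+\log\frac{1+A}{c}\Big)=1.$$
*Every $A$-admissible sequence satisfies $\liminf_{q\to\infty}a_q/\rho_q\le c_A$. There is one with $a_q/\rho_q\to c_A$.*

*(b) The sequence $(\rho_q)$ is $0$-admissible if and only if $\gamma\le1/2$.*

*(c) Let $\gamma>1/2$. The sequence*
$$a_q=\frac{\gamma}{q+\big\lceil\sqrt{(2\gamma-1)q}\,\big\rceil+13}$$
*is $0$-admissible. If $0\le\beta<\sqrt{2\gamma-1}$, no $0$-admissible sequence satisfies $a_q\ge\gamma/(q+\beta\sqrt q)$ for all large $q$.*

For example, $c_1\approx0.373$. All the positive statements in Theorem 5.4 use the quotient decoder.

## 6. Proofs

We write $\alpha_q=a_q/\gamma$.

### 6.1 The Construction

**Lemma 6.1.** *Let $I$ be a set of consecutive dimensions and $0\le A\le\infty$. Let $(\alpha_q)_{q\in I}$ be positive and nonincreasing, with $q\alpha_q<1$. Suppose that*
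$$(l+\gamma)\alpha_l+\sum_{m=l+1}^q\alpha_m\le\min\Big\{1,\frac{1+q\alpha_l}2\Big\}\tag{6.1}$$
*whenever $l\le q$ lie in $I$ and $q\alpha_l<1+A$. Put $\omega_l=\sum_{m\in I,\,m>l}\alpha_m$, $h_l=M^{-\alpha_l}/\log M$, and*
$$K_M(x,y)=\sum_{l\in I}M^{\omega_l+(l+\gamma)\alpha_l}\,\mathbf 1\{|x-y|\le h_l\}.$$
*With the quotient decoder, this kernel attains $\gamma\alpha_q$ in each dimension $q\in I$, pointwise at level $A$. If $A=\infty$, it does so uniformly.*

*Proof.* Fix a design of dimension $q\in I$ and a point $x$. Let $B_l=\{y\in\mathbb X:|x-y|\le h_l\}$. Write $\mathbb X$ near $x$ as a graph over its tangent space, with coordinate $v$. Then $B_l$ lies between $\{|v|\le h_l-ch_l^3\}$ and $\{|v|\le h_l\}$. The product of $(f-f(x))f_0$ and the volume element is a linear function of $v$ plus $O(|v|^\gamma)$. Hence its integral over $B_l$ is $O(h_l^{q+\gamma})$.

Bernstein's inequality [14, Section 2.8] now gives, outside an event of negligible probability,
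$$\Big|\frac1M\sum_j(z_j-f(x))\mathbf 1_{B_l}(y_j)\Big|\lesssim\log^2M\Big(h_l^{q+\gamma}+\frac{h_l^{q/2}}{\sqrt M}+\frac1M\Big),\qquad\frac1M\sum_j\mathbf 1_{B_q}(y_j)\gtrsim h_q^q.\tag{6.2}$$
For the second bound we used $q\alpha_q<1$.

These bounds hold simultaneously for all $x$. Indeed, apply them on an $M^{-2}$-net of polynomial size. Moving from a net point to a nearby $x$ changes $f(x)$ by $O(h_l^\gamma)$. It changes $B_l$ only inside a fixed shell of probability $O(M^{-2})$. Outside a negligible event, each such shell contains at most $\log^2M$ samples, and each ball contains $O(Mh_l^q+\log^2M)$.

Let $e_l(s)=\omega_l+(l+\gamma-s)\alpha_l$. By (6.2), the denominator $M^{-1}\sum_jK_M(x,y_j)$ is $\gtrapprox M^{\omega_q+\gamma\alpha_q}$. The $l$-th term of the numerator of $F(x)-f(x)$ is
$$\lessapprox M^{e_l(q+\gamma)}+M^{e_l(q/2)-1/2}+M^{e_l(0)-1}.$$
It suffices to bound these three exponents by $\omega_q$. Monotonicity of $\alpha$ gives $e_l(q+\gamma)\le\omega_q$ for every $l$. For the other two there are three cases.

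- If $l\le q$ and $q\alpha_l<1+A$, the required bounds are exactly (6.1). This includes $l=q$.
- If $l>q$, then $e_l(s)\le e_q(s)$ for $s\le q+\gamma$, so the case $l=q$ applies.
- If $q\alpha_l\ge1+A$, then $B_l$ contains no sample, except with probability $O(Mh_l^q)=o(M^{-A})$. The term then vanishes.

Only the last case needs $x$ to be fixed, and it does not occur if $A=\infty$. ∎

A sufficient condition for (6.1) is
$$(l+2\gamma)\alpha_l+\sum_{m=l+1}^q\alpha_m\le1.\tag{6.3}$$
Indeed, the left side of (6.1) is then at most $1-\gamma\alpha_l$. By monotonicity it is also at most $(q+\gamma)\alpha_l$, and hence at most the average of the two.

*Proof of Theorem 5.2.* Split $\{1,\dots,Q\}$ into at most $J$ intervals, on each of which $\log(q+2\gamma)$ varies by at most $\Lambda/J$. Put $\alpha_q=c/(q+2\gamma)$ with $c=1/(1+\Lambda/J)$. Within an interval, the left side of (6.3) is at most $c(1+\Lambda/J)=1$. Use one kernel from Lemma 6.1 for each interval. ∎

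### 6.2 Reduction to Linear Decoders

Fix $x$. In dimension $q$ we use an equator $\mathbb S^q$ through $x$ with the uniform distribution. Except in the proof of Theorem 5.1(iii), the scheme is zonal, and we write $K_M(x,y)=k(r)$ with $r=|x-y|/2$. The law of $r$ is
$$d\nu_q(r)=c_q\,r^{q-1}(1-r^2)^{q/2-1}dr,\qquad0\le r\le1.$$
Thus $d\nu_p/d\nu_q$ is a constant multiple of $(r\sqrt{1-r^2})^{p-q}$, and $\nu_p\lesssim\nu_q$ for $p\ge q$. In the other direction,
$$\int\phi\,d\nu_q\lesssim\Big(\int\phi\,d\nu_Q\Big)^{1/Q},\qquad0\le\phi\le1.\tag{6.4}$$
To see this, split the integral at $r\sqrt{1-r^2}=\eta$, obtaining $O(\eta+\eta^{1-Q}\int\phi\,d\nu_Q)$, and optimize $\eta$.

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put $L=\lceil2\log_2M\rceil$. For $1\le i\le L$, the function $\psi_i(r)=\chi(2^ir)-\chi(2^{i+1}r)$ is supported in $I_i=[2^{-i-2},2^{-i}]$. For bounded $\phi$ and real $s\ge0$ define
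$$|\phi|_i^2=\sum_{p=1}^Q\Big(2^{ip}\int\phi\psi_i\,d\nu_p\Big)^2,\qquad N_s(\phi)^2=\sum_{i=1}^L4^{-is}|\phi|_i^2.$$
On $I_i$ the measures $2^{ip}\nu_p$ are comparable and have mass $\sim1$. Therefore, for every $q$,
$$|\phi|_i\lesssim2^{iq}\int_{I_i}|\phi|\,d\nu_q\lesssim\sup|\phi|,\qquad N_{q/2}(\phi)^2\lesssim\int\phi^2d\nu_q.\tag{6.5}$$
The seminorm $N_s$ is nonincreasing in $s$. When it is nonzero, Hölder's inequality gives
$$N_{q-1}/N_q\ge(N_q/N_{q+\gamma})^{1/\gamma}.\tag{6.6}$$

In dimension $q$, let $\mathcal G$ consist of the $QL+1$ test functions
$$g_0(r)=1-\chi(2r),\qquad g_{i,p}=2^{i(p-q-\gamma)}\psi_i\,\frac{d\nu_p}{d\nu_q}.$$
As functions on $\mathbb S^q$ they vanish at $x$. They have $C^\gamma$ norm $O(1)$, since the derivatives of $g_{i,p}$ of order $j$ are $O(2^{i(j-\gamma)})$. From the definitions and the identity $1=g_0+\sum_i\psi_i+\chi(2^{L+1}r)$ we get
$$\sum_{i,p}\Big(\int\phi g_{i,p}\,d\nu_q\Big)^2=N_{q+\gamma}(\phi)^2,\tag{6.7}$$
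$$\Big|\int\phi\,d\nu_q\Big|\le\Big|\int\phi g_0\,d\nu_q\Big|+\sqrt L\,N_q(\phi)+O(M^{-2}\sup|\phi|).\tag{6.8}$$

**Lemma 6.2.** *Suppose $a_q>0$ is attained pointwise at level $A$. There is $\epsilon_q=M^{-a_q+o(1)}$ with the following property. For independent $r_1,\dots,r_M\sim\nu_q$, with probability $1-o(M^{-A})$ there is $\lambda\in\mathbb R^J$ such that the weights $w_j=\lambda\cdot k(r_j)$ satisfy*
$$\Big(1-\sum_jw_j\Big)^2+\sum_{g\in\mathcal G}\Big(\sum_jw_jg(r_j)\Big)^2+\sum_jw_j^2\le\epsilon_q^2.\tag{6.9}$$

*Proof.* Let $V$ be the minimum over $\lambda$ of the left side. Fix $a'<a''<a_q$ and put $\sigma=M^{a'-a''}$. Take independent $N(0,\sigma^2)$ variables $\theta,\theta_g,\xi_j$, and set
$$f=\theta+\sum_{g\in\mathcal G}\theta_gg,\qquad z_j=f(y_j)+\xi_j.$$
The event that $\|f\|_{C^\gamma}\le1$ and all $|\xi_j|\le1$ has a negligible complement. Given this event and $f$, the data are independent samples from a distribution belonging to the design, with regression function $f$. Since $f(x)=\theta$,
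$$\operatorname{Prob}\big(|F(x)-\theta|>M^{-a''}\big)=o(M^{-A}).$$

Given the $y_j$, the pair $(\theta,S(x))$ is centered Gaussian. The variance of $\theta-M\lambda\cdot S(x)$ is $\sigma^2$ times the left side of (6.9). So, given everything the decoder sees, $\theta$ is Gaussian with variance $\sigma^2V$. If $V>M^{-2a'}$, every decoder errs by more than $M^{-a''}$ with conditional probability at least $0.3$. Hence $\operatorname{Prob}(V>M^{-2a'})=o(M^{-A})$. Letting $a'\uparrow a_q$ slowly with $M$ gives the lemma. ∎

### 6.3 Several Sums

The next lemma replaces the kernels by $J$ bounded functions which serve all dimensions.

**Lemma 6.3.** *In setting (i) or (ii), there is a Borel function $b:[0,1]\to[-1,1]^J$, depending on $M$, with the following property. For each $q$ with $a_q>0$ there is $u_q\in\mathbb R^J$ such that $\phi_q=u_q\cdot b$ satisfies*
$$|u_q|\lessapprox M\epsilon_q,\qquad N_{q/2}(\phi_q)\lessapprox\sqrt M\epsilon_q,\qquad N_q(\phi_q)\gtrapprox1,\qquad N_{q+\gamma}(\phi_q)\lessapprox\epsilon_q.\tag{6.10}$$

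Setting (ii) is treated after Lemma 6.4.

*Proof in setting (i).* For $\mathbf r\in[0,1]^J$, let $E(\mathbf r)$ be the set of $r$ for which $k(r)$ is a linear combination of $k(r_1),\dots,k(r_J)$ with coefficients in $[-1,1]$. Call $\mathbf r$ *rich* if $\nu_Q(E(\mathbf r))\ge1-M^{-2Q}$.

Draw $R=M^{2Q+1}$ independent points from $\nu_Q$. Among their images under $k$, choose a basis of their span with maximal volume. By Cramer's rule, every image has coefficients in $[-1,1]$ in this basis. Adding points if necessary, we find $J$ of the points whose set $E$ contains all $R$ points. A union bound gives
$$1\le R^J\big[\nu_Q^{\otimes J}(\text{rich})+(1-M^{-2Q})^{R-J}\big].$$
Hence $\nu_Q^{\otimes J}(\text{rich})\ge R^{-J}/2$.

Let $\delta_q(\mathbf r)$ be the probability that the event of Lemma 6.2 fails, given that the first $J$ points are $\mathbf r$. Since $\nu_Q\lesssim\nu_q$, the integral of $\delta_q$ against $\nu_Q^{\otimes J}$ is negligible. We may therefore fix one rich $\mathbf r$ with $\delta_q(\mathbf r)\le0.1$ for all $q$ with $a_q>0$. On $E=E(\mathbf r)$, let $b(r)$ be the coefficient vector in $[-1,1]^J$ of least Euclidean norm. Put $b=0$ elsewhere.

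Fix $q$, let $M'=M-J$, and draw $r_{J+1},\dots,r_M$ from $\nu_q$. By (6.4), they all lie in $E$ with probability $1-O(1/M)$. Put
$$\Sigma=M'\int bb^Td\nu_q+100J^2\,\mathrm{Id},\qquad v_j=\Sigma^{-1/2}b(r_j).$$
Then $|v_j|^2\le1/(100J)$ and $M'\mathbb E|v_j|^2\le J$, so $M'\mathbb E|v_j|^4\le1/100$. By Chebyshev's inequality, with probability at least $0.9$ both
$$\Big\|\sum_{j>J}(v_jv_j^T-\mathbb Ev_jv_j^T)\Big\|_F\le\frac12,\qquad\sum_{g\in\mathcal G\cup\{1\}}\Big|\sum_{j>J}\big(v_jg(r_j)-\mathbb Ev_jg(r_j)\big)\Big|^2\lesssim L.\tag{6.11}$$

Choose an outcome for which these events and (6.9) all hold. Let $u=(w_1,\dots,w_J)$. Then $|u|\le\epsilon_q$, and $w_j=u\cdot b(r_j)$ for $j>J$. The first part of (6.11) gives
$$\epsilon_q^2\ge\sum_{j>J}w_j^2\ge\tfrac12u^T\Sigma u-100J^2|u|^2,$$
so $u^T\Sigma u\lesssim\epsilon_q^2$. Set $u_q=M'u$. Then $|u_q|\le M\epsilon_q$ and $\int\phi_q^2d\nu_q\lesssim M\epsilon_q^2$.

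The first $J$ points contribute $O(\epsilon_q)$ to each linear sum in (6.9). So the second part of (6.11) yields
$$\Big|1-\int\phi_q\,d\nu_q\Big|\lessapprox\epsilon_q,\qquad\Big|\int\phi_qg\,d\nu_q\Big|\lessapprox\epsilon_q\quad(g\in\mathcal G).$$
Now (6.5), (6.7) and (6.8) give (6.10). ∎

### 6.4 A Single Sum

At a finite level $A$, the kernel may be very large on sets that are rarely sampled. We therefore truncate it separately in each dimension.

**Lemma 6.4.** *Let $J=1$ and $a_q>0$, and assume the conclusion of Lemma 6.2 at level $A$. There is $T_q>0$ such that $k_q=k\mathbf 1_{\{|k|\le T_q\}}$ and $U_q=N_q(k_q)$ satisfy*
$$T_q\lessapprox M\epsilon_qU_q,\qquad M\!\int k_q^2d\nu_q\le T_q^2,\qquad N_{q+\gamma}(k_q)\lessapprox\epsilon_qU_q,\qquad M\nu_q(|k|>T_q)=o(M^{-A}).\tag{6.12}$$
*If $a_q$ is attained uniformly at level $0$, one may take $T_q\ge\sup|k|$.*

*Proof.* Write $\epsilon=\epsilon_q$ and $D=\sum_jk(r_j)$. On the event (6.9) we have $|\lambda D|\ge1/2$. So $D\ne0$ and
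$$\sum_{g\in\mathcal G}\Big(\sum_jk(r_j)g(r_j)\Big)^2+\sum_jk(r_j)^2\le4\epsilon^2D^2.\tag{6.13}$$
In particular $M\nu_q(k\ne0)\ge1/2$. By continuity there is $T>0$ with
$$M\int\min(1,k^2/T^2)\,d\nu_q=\tfrac1{10}.$$
Put $\tilde k=k\mathbf 1_{\{|k|\le T\}}$, $d=|\int\tilde k\,d\nu_q|$ and $Y=\sum_j\min(1,k(r_j)^2/T^2)$.

We have $\mathbb EY=0.1$ and $\mathbb EY^2\le0.11$. The Paley–Zygmund and Markov inequalities show that $0.05\le Y\le100$ with probability above $0.02$. By Chebyshev's inequality, with probability at least $0.99$,
$$\sum_j\tilde k(r_j)g(r_j)=M\int\tilde kg\,d\nu_q+O(T\sqrt L)\quad\text{for all }g\in\mathcal G\cup\{1\}.$$
Choose an outcome where both events and (6.13) hold. Since $T^2Y\le\sum_jk(r_j)^2$, we have $T\lesssim\epsilon|D|$. At most $100$ terms have $|k(r_j)|>T$, and each is at most $2\epsilon|D|$. Taking first $g=1$ and then $g\in\mathcal G$, we obtain $Md\sim|D|>0$ and
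$$T\lesssim\epsilon Md,\qquad\Big|\int\tilde kg\,d\nu_q\Big|\lessapprox\epsilon d\quad(g\in\mathcal G).$$

Let $T_q$ be any number with $\max(T,8\epsilon Md)\le T_q\lessapprox\epsilon Md$. The choice of $T$ gives $M\int k_q^2d\nu_q\le T_q^2$ and $\int|k_q-\tilde k|\,d\nu_q\le T_q/M\lessapprox\epsilon d$. By (6.7) and (6.8), $N_{q+\gamma}(k_q)\lessapprox\epsilon d$ and $d\lessapprox U_q$. This proves the first three claims.

Let $\Omega_j$ be the event that $|k(r_m)|\le T$ for all $m\ne j$ and $|\sum_{m\ne j}k(r_m)|\le2Md$. By the choice of $T$ and Chebyshev's inequality, it has probability at least $1/2$. The events $\Omega_j\cap\{|k(r_j)|>T_q\}$ are disjoint. Each contradicts (6.13), which on $\Omega_j$ forces $|k(r_j)|\le2\epsilon(|k(r_j)|+2Md)$. Hence $\frac12M\nu_q(|k|>T_q)=o(M^{-A})$.

For the last assertion it suffices to prove $\sup|k|\lessapprox\epsilon Md$. Otherwise, for some $0<\eta<a_q/4$ and infinitely many $M$, there is $r^*$ with $|k(r^*)|\ge M^{3\eta}\epsilon Md$. Let $x^*\in\mathbb S^q$ be a Borel function of $y_1$ with $|x^*-y_1|=2r^*$, and now measure the $r_j$ from $x^*$. Then $r_2,\dots,r_M$ are still independent with law $\nu_q$, so $\Omega_1$ has probability at least $1/2$.

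Use the model of Lemma 6.2 with $f\equiv\theta$ and $\sigma=M^{-\eta}$. On $\Omega_1$, the variance of $\theta$ given $S(x^*)$ and the $y_j$ is
$$\sigma^2\frac{\sum_jk(r_j)^2}{D^2+\sum_jk(r_j)^2}\ge\sigma^2\frac{k(r^*)^2}{D^2+k(r^*)^2}\gtrsim M^{4\eta}\epsilon^2.$$
So the error at $x^*$ exceeds $M^{\eta-a_q}$ with probability bounded away from zero. This contradicts uniform attainment. ∎

*Proof of Lemma 6.3 in setting (ii).* We may assume some $a_q>0$. Lemma 6.4 gives $k_q=k$ for every such $q$. Take $b=k/\sup|k|$ and $u_q=\sup|k|/U_q$, and apply (6.12) and (6.5). ∎

### 6.5 Proofs of Theorems 5.1 and 5.3

*Proof of Theorem 5.1 in settings (i) and (ii).* With $b$ from Lemma 6.3, define positive definite quadratic forms on $\mathbb R^J$ by
$$P_s(u)=N_s(u\cdot b)^2+M^{-2}|u|^2,\qquad s=0,\dots,Q.$$
They decrease with $s$, so all eigenvalues of $P_{q-1}$ relative to $P_q$ are at least $1$. If $a_q>0$, then (6.10) gives $P_q(u_q)\lessapprox N_q(\phi_q)^2$. By (6.6),
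$$\frac{\det P_{q-1}}{\det P_q}\ge\frac{P_{q-1}(u_q)}{P_q(u_q)}\gtrapprox\Big(\frac{N_q(\phi_q)}{N_{q+\gamma}(\phi_q)}\Big)^{2/\gamma}\gtrapprox M^{2\alpha_q}.$$
If $a_q=0$, the ratio is at least $1$. Finally, $\det P_0\lessapprox1$ by (6.5), and $\det P_Q\ge M^{-2J}$. Multiplying over $q$ gives $\sum_q\alpha_q\le J$. ∎

*Proof of Theorem 5.1 in setting (iii).* By restricting to an equator, we may assume $a_Q>0$. Put $k=K_M(x,\cdot)$. For an equator $\mathbb Y$ through $x$, let $N_s^{\mathbb Y}(\phi)$ be $N_s$ applied to the mean of $\phi$ over $\{y\in\mathbb Y:|x-y|=2r\}$, viewed as a function of $r$.

The proofs of Lemma 6.2 and (6.12) did not use zonality. They apply on $\mathbb Y$, with $k(y_j)$, the uniform measure and $N_s^{\mathbb Y}$ in place of $k(r_j)$, $\nu_q$ and $N_s$. By Definition 4.2, the estimates are uniform in $\mathbb Y$.

Apply (6.12) on $\mathbb S^Q$ and put $b=k_Q/T_Q$. Then $|b|\le1$ and $N_Q^{\mathbb S^Q}(b)\gtrapprox1/M$. Also $k=T_Qb$ outside a set of negligible measure.

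Let $\mathbb Y$ be a uniformly random $q$-dimensional equator through $x$, and put
$$\bar N_{q,s}=\big(\mathbb E\,N_s^{\mathbb Y}(b)^2\big)^{1/2}.$$
This is nonincreasing in $s$ and satisfies (6.6) in that index. It is also nonincreasing in $q$, by Jensen's inequality, because the spherical means on an equator are the averages of those on its subequators through $x$. In particular $\bar N_{q,q}\gtrapprox1/M$.

Suppose $a_q>0$. By (6.4) and Markov's inequality, for all $\mathbb Y$ outside a set of negligible probability, $k=T_Qb$ outside a negligible subset of $\mathbb Y$. On such $\mathbb Y$, the conclusion of Lemma 6.2 holds for $b$ at level $\infty$, and hence so does (6.12). Truncation changes the bounded function $b$ only on a negligible set. Since $2^L\lesssim M^2$, (6.5) shows that it changes the seminorms negligibly. Thus
$$N_{q+\gamma}^{\mathbb Y}(b)\lessapprox\epsilon_qN_q^{\mathbb Y}(b)+\text{negligible}.$$

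For every $\mathbb Y$ we have $N_s^{\mathbb Y}(b)\lessapprox1$. Averaging, and using $\bar N_{q,q}\gtrapprox1/M$, we get $\bar N_{q,q+\gamma}\lessapprox\epsilon_q\bar N_{q,q}$. Hence $\bar N_{q,q-1}\gtrapprox M^{\alpha_q}\bar N_{q,q}$, which also holds if $a_q=0$. Since $\bar N_{q-1,q-1}\ge\bar N_{q,q-1}$ for $q\ge2$,
$$1\gtrapprox\bar N_{1,0}\gtrapprox M^{\alpha_1+\dots+\alpha_Q}\,\bar N_{Q,Q}\gtrapprox M^{\alpha_1+\dots+\alpha_Q-1}.\qquad∎$$

*Proof of Theorem 5.3.* For $q\in\mathcal Q$, put $n_q=M^{1/(q+2\gamma)}$. With $a_q=\rho_q$, (6.10) gives
$$|\phi_q|_i\lessapprox n_q^q\min\big\{(2^i/n_q)^{q+\gamma},\,(2^i/n_q)^{q/2}\big\}.\tag{6.14}$$
Since $N_q(\phi_q)\gtrapprox1$, some index $i_q$ has $|\phi_q|_{i_q}\gtrapprox2^{i_qq}$. By (6.14),
$$2^{i_q}=n_qM^{o(1)},\qquad|\phi_q|_{i_q}\gtrapprox n_q^q.\tag{6.15}$$

(a) Choose $s$ with $q/2<s<q+\gamma$ for all $q\in\mathcal Q$, and put $\hat\phi_q=n_q^{s-q}\phi_q$. By (6.15), $N_s(\hat\phi_q)\gtrapprox1$. By (6.14), for some $c>0$,
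$$2^{-is}|\hat\phi_q|_i\lessapprox\min(2^i/n_q,\,n_q/2^i)^c.$$
So for $q<p$, the inner product of $\hat\phi_q$ and $\hat\phi_p$ associated with $N_s$ is $\lessapprox(n_p/n_q)^c$ in absolute value. This is a negative power of $M$, so the Gram matrix is nonsingular for large $M$. All the $\hat\phi_q$ lie in the span of the $J$ components of $b$, whence $J\ge|\mathcal Q|$. For the last statement take $\mathcal Q=\{\lceil Q/2\rceil,\dots,Q\}$.

(b) Suppose $q<p$ both lie in $\mathcal Q$. By (a), $p\ge2(q+\gamma)$. From (6.15) and $|b|\le1$ we have $|u_q|\gtrapprox n_q^q$. From (6.15) and (6.10) we have $|b|_{i_p}\gtrapprox n_p^p/(M\epsilon_p)\gtrapprox n_p^{-\gamma}$. Applying (6.14) to $\phi_q$ at $i=i_p$ gives $n_q^qn_p^{-\gamma}\lessapprox n_p^{q+\gamma}n_q^{-\gamma}$. Therefore
$$\frac12<\frac{q+\gamma}{q+2\gamma}\le\frac{q+2\gamma}{p+2\gamma}\le\frac12,$$
a contradiction. ∎

### 6.6 Proof of Theorem 5.4

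**Lemma 6.5.** *Suppose a zonal scheme with one sum attains positive exponents $a_q,\dots,a_Q$ pointwise at level $A<\infty$, and that $\alpha_s\le2a_{s-1}+A$ for $q<s\le Q$. Then there are $t\ge\alpha_q$ and $v\in[2a_q,\,1-qt]$ such that*
$$a_p+\sum_{s=q+1}^p\alpha_s\le v-\tfrac12\big(v-(p-q)t\big)_+\tag{6.16}$$
*for every integer $p\in[q,Q]$ with $(p-q)t<v+A$.*

*Proof.* Use Lemma 6.4 in each dimension $s$. Choose $i_s$ so that $h_s=2^{-i_s}$ satisfies $h_s^s|k_s|_{i_s}\ge U_s/\sqrt L$. The third bound in (6.12) gives $h_s\lessapprox M^{-\alpha_s}$.

We first compare consecutive dimensions. By (6.5),
$$U_s\lessapprox h_sU_{s-1}+\int_{I_{i_s}}|k_s-k_{s-1}|\,d\nu_s.$$
If $T_{s-1}\le T_s$, the integral is at most $T_s\nu_s(|k|>T_{s-1})\lesssim T_s/M\lessapprox\epsilon_sU_s$, and is absorbed on the left. Otherwise the Cauchy–Schwarz inequality, with $\nu_s\sim h_s\nu_{s-1}$ on $I_{i_s}$, bounds it by
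$$\Big(\int_{I_{i_s}}k_{s-1}^2\,d\nu_s\Big)^{1/2}\nu_s(|k|>T_s)^{1/2}\lessapprox h_s^{1/2}\epsilon_{s-1}M^{-A/2}U_{s-1}.$$
By the hypothesis on $\alpha_s$, in either case
$$U_s\lessapprox M^{-\alpha_s}U_{s-1}.\tag{6.17}$$

Next, (6.5) gives $\int_{I_{i_q}}|k_q|\,d\nu_q\gtrapprox U_q$, and $|k_q|\le MU_q$. Discard the values below $U_q/M$ and split the others into $O(\log M)$ dyadic ranges. This produces $\zeta>0$ and $B\subseteq I_{i_q}$ such that $|k_q|\ge\zeta$ on $B$ and $\zeta\nu_q(B)\gtrapprox U_q$.

Pass to a subsequence on which $h_q=M^{-t+o(1)}$ and $M\nu_q(B)=M^{v+o(1)}$. Then $t\ge\alpha_q$, $v\le1-qt$, and $\zeta\gtrapprox M^{1-v}U_q$. The bound $M\zeta^2\nu_q(B)\le T_q^2$ gives $v\ge2a_q$.

Finally, $M\nu_p(B)=M^{v-(p-q)t+o(1)}$. If $(p-q)t<v+A$, the last bound in (6.12) shows that $|k|\le T_p$ on at least half of $B$, measured by $\nu_p$. Hence $\zeta\le T_p$ and $M\zeta^2\nu_p(B)\le2T_p^2$. Thus
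$$M^{1-v+\frac12(v-(p-q)t)_+}\,U_q\lessapprox T_p\lessapprox M^{1-a_p}U_p.$$
Together with (6.17), this proves (6.16). ∎

*Proof of Theorem 5.4(a).* The function $c(1+\log\frac{1+A}c)$ increases strictly on $(0,1]$ from $0$ to $1+\log(1+A)$, so $c_A$ is well defined.

For the construction, put $c=c_A$, $R=(1+A)/c$, $m_0=2\gamma R/(R-1)$ and $\alpha_q=c/(q+m_0)$. If $q\alpha_l<1+A$, then $q<R(l+m_0)$, so
$$\sum_{m=l+1}^q\alpha_m\le c\log\frac{q+m_0}{l+m_0}\le c\log R+\frac{c\,m_0}{R(l+m_0)}.$$
Since $m_0/R=m_0-2\gamma$, the left side of (6.3) is at most $c(1+\log R)=1$. Lemma 6.1 applies.

For the lower bound, suppose $\liminf a_q/\rho_q>c$ with $0<c<1$. For large $q$ we may lower the exponents so that $\alpha_s=c/s\le A$ for all $s\ge q$. Apply Lemma 6.5 with $Q\ge q(1+A)/c$, and put $y=1-v$. Then $c\le qt\le y\le1$.

Let $p$ be the largest integer strictly below $q(1+A)/y$. Then $q\le p\le Q$ and $(p-q)t\le(p-q)y/q<v+A$. So (6.16) gives
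$$1-y\ge c\log\frac{p+1}{q+1}\ge c\log\frac{1+A}y-\frac1q.$$
The function $y+c\log\frac{1+A}y$ is smallest at $y=c$. Letting $q\to\infty$ gives $c(1+\log\frac{1+A}c)\le1$, that is, $c\le c_A$. ∎

*Proof of Theorem 5.4(c).* For the construction, write $d_l=\lceil\sqrt{(2\gamma-1)l}\,\rceil+13$, so that $\alpha_l=1/(l+d_l)$. We must check (6.1) for $q=l+j$ with $0\le j\le d_l-1$. Since $1/\alpha_{l+m}\ge l+d_l+m$,
$$\frac1{\alpha_l}\sum_{m=1}^j\alpha_{l+m}\le j-\frac{j(j+1)}{2(l+2d_l)}.$$
After multiplying (6.1) by $2/\alpha_l$, it therefore suffices that
$$2\gamma+j-d_l\le\frac{j(j+1)}{l+2d_l}.$$
If $j\le d_l-4$, the left side is negative. Otherwise it is at most $2\gamma-1<3$, and, since $d_l\ge13$,
$$j(j+1)\ge(d_l-4)^2\ge(d_l-13)^2+6d_l\ge(2\gamma-1)(l+2d_l).$$
So Lemma 6.1 applies.

For the lower bound, suppose $a_s\ge\gamma/(s+\beta\sqrt s)$ for all $s\ge q$, and lower the exponents to equality. As $\gamma>1/2$, Lemma 6.5 applies with $A=0$. Take $Q\ge1/\alpha_q$, and let $p$ be the largest integer with $(p-q)t<v$. Then $p\ge q$ and $pt<1$, so $p\le Q$.

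Since $v\le(p-q+1)t$, the right side of (6.16) is at most $(p-q+\frac12)/p$. Therefore
$$a_p\le\frac1{2p}+\sum_{s=q+1}^p\Big(\frac1p-\alpha_s\Big)\le\frac1{2p}+\sum_{s\le p}\frac{(s+\beta\sqrt p-p)_+}{p^2}\le\frac1{2p}+\frac{(\beta\sqrt p+1)^2}{2p^2}.$$
Multiplying by $2p$ and letting $q\to\infty$ gives $2\gamma\le1+\beta^2$. ∎

*Proof of Theorem 5.4(b).* Let $\gamma\le1/2$ and $\alpha_l=1/(l+2\gamma)$. For $l<q$ we have $q\alpha_l\ge1$. So (6.1) is needed only for $l=q$, where it is an equality, and Lemma 6.1 applies. If $\gamma>1/2$, apply part (c) with any $0<\beta<\sqrt{2\gamma-1}$. ∎

## 7. Conclusion

The dimension cannot be removed from the hypotheses of [1, Theorem 2.5.1] by a better choice of kernel. Under the guarantee of that theorem, each zonal sum provides a total exponent of at most $\gamma$, which the possible dimensions must share. The number of sums needed to keep a fixed fraction of every exponent is of order $\log Q$, and the number needed to keep all of it is of order $Q$. Whether Theorem 5.1 holds for two or more kernels that are not zonal remains open.

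## Bibliography

[1] R. O'Dowd, *Learning Without Training*, Ph.D. dissertation, Claremont Graduate University, 2026. arXiv:2602.17985.

[2] H. N. Mhaskar and R. O'Dowd, Learning on manifolds without manifold learning, *Neural Networks* 181 (2025).

[3] H. N. Mhaskar, A direct approach for function approximation on data defined manifolds, *Neural Networks* 132 (2020).

[4] P. J. Bickel and B. Li, Local polynomial regression on unknown manifolds, *IMS Lecture Notes Monogr. Ser.* 54 (2007).

[5] A. Ozakin and A. Gray, Submanifold density estimation, *Advances in Neural Information Processing Systems* 22 (2009).

[6] E. Bae and W. Polonik, Kernel smoothing on manifolds, arXiv:2601.16777 (2026).

[7] S. Kpotufe and V. Garg, Adaptivity to local smoothness and dimension in kernel regression, *Advances in Neural Information Processing Systems* 26 (2013).

[8] C. Berenfeld and M. Hoffmann, Density estimation on an unknown submanifold, *Electron. J. Stat.* 15 (2021).

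[9] O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* 35 (1990).

[10] L. D. Brown and M. G. Low, A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.* 24 (1996).

[11] L. Devroye, L. Györfi and A. Krzyżak, The Hilbert kernel regression estimate, *J. Multivariate Anal.* 65 (1998).

[12] D. L. Donoho, Statistical estimation and optimal recovery, *Ann. Statist.* 22 (1994).

[13] N. Littlestone and M. K. Warmuth, Relating data compression and learnability, technical report, University of California, Santa Cruz, 1986.

[14] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
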